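# Provably Optimal Extraction Time for Multi-bit Watermarking of AI-generated Text

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-bit watermark lets the provider of a large language model (LLM) trace a text to the user who requested it. Hash-based designs face a dilemma. If the hash takes the whole $b$-bit message, different users receive independent watermarks, but extraction tries all $2^b$ messages. If it takes one short segment of the message, as in the scheme of Qu et al., extraction is fast, but users share parts of their watermarks.

We determine the exact price of independence in the random oracle model. For every finite-context language model, every edit-distance budget $pT$ on $T$ tokens, and every rate $R=b/T$ below capacity, the optimal exponent of extraction time is $R-\Gamma(R)$. Here $\Gamma$ is the information bottleneck curve between a text and its worst-case edited version. Our construction embeds in polynomial time and is exponentially faster than enumeration at every such rate. Our matching lower bound covers arbitrary adaptive extractors and all embedders with subexponentially many hash calls. It is always at least $2^{pb-o(b)}$. For sliding-window watermarks with independent green lists and unpredictable contexts, we prove that enumeration itself is optimal, even on unedited text.

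## 1 Introduction

In content source tracing, a provider embeds a message, such as a user ID and a request counter, into each generated text. Later it receives an edited text and must recover the message.

**Limitations of existing methods.** Enumeration-based methods [3, 4] score every possible message. Qu et al. [1] reduce this search from $2^b$ to $O(k2^{b/k})$ candidates by embedding $k$ segments separately. They also argue that their watermark resists spoofing, because hash values of different user IDs are independent.

That argument applies when the hash receives the whole ID. Their embedding function hashes only one encoded segment, so IDs that agree in a segment share its green lists. The default parameters have 192 pairs of a segment and a value. Accounts that cover these pairs use, between them, every green list of every user. This raises the question of how much of the speedup can be kept when watermarks really are independent.

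**Goals.** We keep the requirements of [1]: long messages, correct extraction, robustness under edit distance, and efficiency. We add *independence*: texts carrying distinct messages should be distributed as independent samples from the model.

**Our work.** We answer the question exactly, at the level of exponents.

| Independence across messages | Extraction cost |
|---|---|
| Not required | $O(k2^{b/k})$ candidates [1] |
| Independent texts | $2^{b-T\Gamma(R)}$, optimal (Theorem 4.1) |
| Independent green lists | $2^{b}$, optimal (Theorem 4.2) |

Our contributions are as follows.

- We give a watermark with independent texts that withstands adversarial insertions, deletions and substitutions at every rate below capacity. Its extractor uses polynomial space and no precomputed index.
- We prove that no hash-based watermark with an efficient embedder has a smaller extraction exponent. Below this exponent, the match rate is asymptotically no larger than the advantage of distinguishing the texts from ordinary model output.
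- We prove that no implementation of independent green lists beats enumeration, provided that contexts are unpredictable.
- We evaluate the exponent in basic cases. For uniform bits at rate $0.1$ with 10% substitutions, the cost is about $2^{0.37b}$. For a large uniform vocabulary under edit distance, it approaches $2^{pb}$.

Our results are asymptotic, and the constants in the construction are large. We do not claim a practical speedup at 200 tokens.

## 2 Background and Related Work

### 2.1 Zero-bit watermarking

Kirchenbauer et al. [2] hash the preceding tokens to select a green list and bias sampling toward it. Christ, Gunn and Zamir [6] introduced undetectability, which requires many outputs to look jointly like ordinary samples. Pseudorandom codes combine this property with robustness under specific hardness assumptions [7, 8]. Our lower bounds concern security that rests on a random oracle alone, so they do not apply to those constructions.

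**Differences with black-box separations.** The closest earlier work is by Garg, Gunn and Wang [9]; see also [10]. They rule out pseudorandom codes with polynomial-time algorithms in the random oracle model. Their quantitative bound treats uniform bits under random flips and has no matching construction. Wang et al. [11] determine the edit budgets for which polynomial-time black-box transformations of such codes exist. Neither work determines the optimal extraction time.

Our Lemma B.1 follows the strategy of [9], which descends from Impagliazzo and Rudich [15]: learn the frequent queries and resample the others. It also uses a trimming step that appears in [11]. We learn the frequent queries of the embedder, whereas [9] learns those of the decoder. Our reduction loses nothing in the exponent and applies to any source and channel.

### 2.2 Multi-bit watermarking

**Limitations of enumeration-based watermarks.** Their search is exponential in $b$ [3, 4], as it is in recent codebook designs [14]. Capacity results [12, 13] determine how many tokens are needed, but not the optimal cost of the search.

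**Limitations of segment-based watermarks.** The schemes in [1, 5] are fast because each hash value serves many messages. The same feature makes their outputs dependent.

**Limitations of nonce-based watermarks.** One can transmit a nonce and search an edit ball to recover it, as in [11]. For bit flips this costs $H_2(p)$ bits of search per nonce bit, where $H_2$ is the binary entropy. At low rates, the optimum is about $4p(1-p)$ per message bit.

### 2.3 Background on the information bottleneck

Logarithms are to base 2. For a source $X$ and a channel $W$ with output $Y$, the information bottleneck function [16] is
$$\mathrm{IB}_W(r)=\sup\{I(U;Y): U-X-Y \text{ is a Markov chain},\ I(U;X)\le r\}.$$
It is nondecreasing and concave, and $0\le\mathrm{IB}_W(r)\le r$.

This tradeoff governs common randomness generation [17], where the constant $4p(1-p)$ is known [18]. It also governs two-stage biometric search [19], and related filters appear in nearest neighbor search [20]. Those search methods index the whole database. Our extractor must search $2^b$ texts that it has never generated or stored.

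We use two published results.

- **Strong functional representation [21].** For finite random variables $(X,U)$, there is a variable $D$ independent of $X$ such that $U$ is a function of $(X,D)$ and $H(U|D)\le I(U;X)+\log(I(U;X)+1)+4$.
- **Mrs. Gerber's lemma [22].** Let $Y$ be obtained from $X\in\{0,1\}^\ell$ by independent flips of probability $p\le 1/2$, and let $U-X-Y$ be a Markov chain. If $H(X|U)\ge\ell H_2(a)$ with $a\le1/2$, then $H(Y|U)\ge\ell H_2(p+a-2pa)$.

## 3 Problem Formulation

### 3.1 Problem definition

Fix $R>0$ and $0<p<1$. Let $b=\lfloor RT\rfloor$ and $N=2^b$. Asymptotic notation refers to $T\to\infty$.

**Model.** A *finite-context model* has a fixed vocabulary $V$. Its next-token probabilities are positive rationals that depend on a fixed number of preceding tokens. A prompt therefore matters only through its final context $s$. Write $P_s$ for the law of the next $T$ tokens, $\mu_\ell$ for the stationary law of $\ell$ consecutive tokens, and $h$ for the entropy rate.

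**Distance.** In the distance $d$, a substitution costs 1, and an insertion or deletion costs a fixed $\theta\in[1,\infty]$. Ordinary edit distance is $\theta=1$, and Hamming distance is $\theta=\infty$.

**Hash.** The keyed hash is a uniformly random function $\mathcal O$ on an arbitrarily large finite domain. It is hidden from attackers. Each call returns one bit; longer outputs are made from several calls.

**Definition 3.1 (Hash-based multi-bit watermark).** A watermark consists of two algorithms,
$$X_K=\mathrm{Embedding}^{\mathcal O}(K,s),\qquad K'=\mathrm{Extraction}^{\mathcal O}(Y),$$
where $K\in\{0,1\}^b$ and the extractor may reject. They make at most $M$ and $Q$ hash calls, respectively. Both may be randomized and adaptive. Both may read, for free, the results of a deterministic setup that makes $o(N)$ calls. The setup accounts for secret keys and precomputed tables.

### 3.2 Design goals

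**Correctness and robustness.** An attack is any randomized function of $(K,s,X_K)$ that outputs $Y$ with $d(X_K,Y)\le pT$. The *match rate* $\alpha$ is the probability of recovering a uniform $K$, minimized over prompts and attacks.

**Independence.** The *independence error* $\Delta$ is the total variation distance between $(X_K)_K$ and $\bigotimes_K P_{s_K}$, maximized over assignments of prompts $s_K$. Each message is used once, which a request counter ensures.

Independence is statistical undetectability for $N$ outputs. It is stronger than resistance to spoofing alone, which one can obtain by embedding an authentication tag.

**Efficiency.** Embedding should take polynomial time. Subject to this, we minimize extraction time.

## 4 Methodology

### 4.1 Design insights

#### 4.1.1 Insights from previous works

Consider a simple enumeration-based watermark. Give each text $x$ a subinterval of $[0,1)$ of length $P_s(x)$, as in arithmetic-coding steganography [23]. Hash $K$ to a point $u_K$, and output the text whose interval contains it. The texts are independent. Extraction is slow because an edited text says nothing usable about $u_K$, and the hash cannot be inverted.

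#### 4.1.2 Key ideas of our watermark design

The order of the intervals does not affect the output distribution. We use this freedom to sort texts by a *sketch*, a lossy summary that edits leave partly predictable. Texts with the same sketch then occupy one interval. A sketch with about $b$ bits of entropy nearly determines the first $b$ bits of $u_K$.

We take those bits from a random function of $K$ that can be inverted efficiently. The extractor can then enumerate plausible sketches and convert each into a few candidate messages. The saving over enumeration is the information that the edited text retains about the sketch. Maximizing this information is the bottleneck problem.

### 4.2 Design details of multi-bit watermarking

**Block attacks.** Let $\mathcal Y_\ell$ be the set of strings of length at most $2\ell$, or exactly $\ell$ when $\theta=\infty$. Let $\mathcal W_\ell$ be the set of channels from $V^\ell$ to $\mathcal Y_\ell$ with $\mathbb E\,d(X,Y)\le p\ell$ for $X\sim\mu_\ell$. Define
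$$C_\ell=\frac1\ell\min_{W\in\mathcal W_\ell}I(X;Y),\qquad C=\limsup_{\ell\to\infty}C_\ell,\qquad \Gamma_\ell(R)=\frac1\ell\inf_{W\in\mathcal W_\ell}\mathrm{IB}_W(\ell R).$$

Fix a constant $\ell$, and view a text as $k=T/\ell$ blocks $x_1,\dots,x_k$. Any leftover tokens form a final piece that is omitted from sketches and types; this changes our counts only by polynomial factors. The *type* of a sequence is its empirical distribution. A text is *$\ell$-typical* if its block type is within $k^{-1/3}$ of $\mu_\ell$ in total variation.

Changing the history affects only a bounded number of factors in the probability of a block. Hence there is a constant $\kappa$, independent of $\ell$, such that
$$P_s(x)\le 2^{\kappa k}\prod_{j=1}^k\mu_\ell(x_j).\tag{1}$$

**Sketches.** We use the hash to draw functions $f_1,\dots,f_k:V^\ell\to V^\ell$ independently from a distribution $\sigma$, which Lemma A.2 supplies. The sketch of $x$ is $(f_1(x_1),\dots,f_k(x_k))$. For $X\sim\mu_\ell$, put
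$$h_1=\mathbb E_{f\sim\sigma}H(f(X)),\qquad h_2=\max_{W\in\mathcal W_\ell}\mathbb E_{f\sim\sigma}H(f(X)|Y).$$

**Addresses.** Lemma A.1 implements a random function $F:\{0,1\}^b\to\{0,1\}^b$ whose preimages can be listed. We call $F(K)$ the address of $K$. A random permutation would not suffice, since the absence of collisions can be detected. Different uses of the hash have disjoint inputs.

**Design of the Embedding function.**

*Step I.* Order all texts lexicographically by the pair (sketch, text). Assign them consecutive intervals of lengths $P_s(x)$. Let $I_s(z)$ be the interval occupied by the texts with sketch $z$.

*Step II.* Form a binary fraction $u_K$ with $L=\lceil T\log|V|\rceil+b+T$ bits. Its first $b$ bits are $F(K)$. The rest are hash bits specific to $K$.

*Step III.* Output the text whose interval contains $u_K$.

The intervals are never listed. We find the sketch one block at a time, and then the text one block at a time. Each step needs the probability of a set of blockwise constraints. Dynamic programming over contexts computes it exactly, using rationals of $O(T)$ bits. Embedding therefore takes polynomial time.

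**Design of the Extraction function.** A *cut* of $y$ splits it into $k$ consecutive, possibly empty, pieces $y_j$. Any piece outside $\mathcal Y_\ell$ is replaced by a fixed block from $V^\ell$. Let $J$ be uniform on $\{1,\dots,k\}$, and let $m$ be the constant from Lemma A.3. The extractor rejects if $|y|>2T$. Otherwise it proceeds as follows.

1. For each cut of $y$, list every sketch $z$ whose empirical conditional entropy satisfies $H(z_J|y_J,f_J)\le h_2+1$.
2. For each such $z$, try every context $s$ with $|I_s(z)|\le2^{-k(h_1-\kappa-1)}$.
3. List every address $a$ for which $[a2^{-b},(a+1)2^{-b})$ meets $I_s(z)$.
4. For each of the first $T$ preimages $K'$ of $a$, compute $x'=\mathrm{Embedding}(K',s)$. Return $K'$ if $x'$ is $m$-typical and $d(x',y)\le pT$.

If no candidate passes, the extractor rejects.

### 4.3 Theoretical analysis

**Theorem 4.1.** Fix a finite-context model and $0<R<C$. Then $\Gamma(R)=\lim_\ell\Gamma_\ell(R)$ exists. Put
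$$\mathcal E(R)=R-\Gamma(R).$$
The following hold for every $\varepsilon>0$.

**(a) Construction.** For a sufficiently large constant $\ell$, our watermark has polynomial embedding time, independence error at most $2^{1-T}$, and match rate $1-o(1)$. Extraction takes time $2^{(\mathcal E(R)+\varepsilon)T}$ and polynomial space, and does not use the prompt. An attacker holding only the texts of a fixed set of messages makes the extractor output a message outside that set with probability $o(1)$.

**(b) Lower bound.** Every hash-based watermark with $M=2^{o(T)}$ and $Q\le2^{(\mathcal E(R)-\varepsilon)T}$ satisfies
$$\alpha\le\Delta+o(1).$$
This holds even if the extractor knows the model and the prompt, and all computation other than hash calls is free.

The proof is in Appendices A and B. They also show that $|\Gamma-\Gamma_\ell|=O(\log\ell/\ell)$, and that for $R>C$ no watermark has both $\alpha\to1$ and $\Delta\to0$. Thus $C$ is the capacity, and the theorem covers every rate below it.

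### 4.4 Security analysis of green-list watermarks

We next ask whether a faster extractor exists when the familiar sampling rule is kept.

A *sliding-window watermark* assigns each message $K$ a table $G_K$, with one seed from a finite set for every context in $V^w$. Each token is sampled with fresh randomness, from a distribution determined by the history and the seed of the last $w$ tokens. Green-list sampling is an example.

Here the LLM and the sampling rule are arbitrary, and $V$ and $w$ may grow with $T$. The provider may compute the entries of $G_K$ in any way, including ways designed to help extraction.

**Theorem 4.2.** Fix $R,c,\varepsilon>0$ and a prompt. Suppose that:

1. $|V|^w=2^{o(T)}$, and each table entry is computed with $2^{o(T)}$ hash calls;
2. for every table and history, no string of $w$ tokens has probability above $T^{-3}|V|^{-cw}$ of coming next;
3. $(G_K)_K$ is within total variation distance $\Delta$ of $N$ tables whose entries are all independent and uniform.

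Then an extractor with $Q\le2^{(1-\varepsilon)b}$ recovers a uniform message from unedited text with probability at most $\Delta+o(1)$.

Condition 2 says that contexts are unpredictable. For example, it holds for green lists with a fixed bias and vocabulary when next-token probabilities are bounded away from 1 and $w$ is a large enough multiple of $\log T$.

Under these conditions, the independence used in the spoofing argument of [1] costs the full exponent of enumeration. The reason is that a text exposes only a small random part of its table. In our construction, the hash determines the whole text. The proof is in Appendix C.

## 5 Evaluating the Exponent

**Independence always costs exponential time, but less than enumeration.**

**Corollary 5.1.** In Theorem 4.1, $pR\le\mathcal E(R)\le(1-C/h)R$.

*Proof.* Consider the channel that replaces a block by a fixed block with probability $p$. It belongs to $\mathcal W_\ell$, and convexity gives $I(U;Y)\le(1-p)I(U;X)$. Hence $\Gamma_\ell\le(1-p)R$.

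Conversely, let $U=X$ with probability $\ell R/H(\mu_\ell)$, and let $U$ be blank otherwise. This gives $\Gamma_\ell\ge R\ell C_\ell/H(\mu_\ell)$. Pass to a subsequence on which $C_\ell\to C$. ∎

**Closed forms.**

**Corollary 5.2.** For the uniform model on $q$ tokens, $\mathcal E(R)/R=p+O(1/\log q)$. For uniform bits under Hamming distance with $p<1/2$, we have $C=1-H_2(p)$ and
$$\mathcal E(R)=H_2(p+a-2pa)-H_2(a),\qquad\text{where } H_2(a)=1-R,\ a\le1/2.$$
In the latter case, $\mathcal E(R)/R\to4p(1-p)$ as $R\to0$.

*Proof.* A block $X$ is determined by $Y$, an alignment described in $O(\ell)$ bits, and at most $d(X,Y)$ tokens. So $C\ge(1-p)\log q-O(1)$, and Corollary 5.1 gives the first claim.

For bits, put $a'=p+a-2pa$. Independent flips and Mrs. Gerber's lemma give $\Gamma_\ell\le1-H_2(a')$. Conversely, obtain $U$ from $X$ by independent flips of probability $a$, so that $I(U;X)=\ell R$. Under any $W\in\mathcal W_\ell$, the strings $U$ and $Y$ differ in at most $a'\ell$ positions on average. Hence $I(U;Y)\ge\ell(1-H_2(a'))$. The same argument with $a=0$ gives $C$. Expanding at $a=1/2$ gives the limit. ∎

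**The method extends to arbitrary LLMs.** Color the vocabulary with $q$ colors. Run our embedder for the uniform $q$-ary model to obtain a target color for each position. Following [7], sample each token through a maximal coupling of its color with the uniform target. Call a position a *mismatch* if the two colors differ.

**Corollary 5.3.** Let $C$ and $\mathcal E$ refer to the uniform $q$-ary model, and let $R<C$. For every LLM, this watermark has independence error at most $2^{1-T}$. Extraction uses neither the LLM nor the prompt, and takes time $2^{(\mathcal E(R)+\varepsilon)T}$. The probability that it fails while the mismatches and edit cost total at most $pT$ is $o(1)$.

*Proof.* Uniform targets produce exactly the LLM's distribution. The extractor works on the colors of the received text. The LLM and the attacker together form a randomized function of the targets, so Theorem 4.1(a) applies. ∎

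No smaller exponent gives this guarantee for all LLMs. A uniform model on $q$ differently colored tokens has no mismatches, and Theorem 4.1(b) applies to it.

## 6 Conclusion

For hash-based watermarks with independent texts, the best saving over enumeration is exactly the information that a $b$-bit summary can keep through editing. For independent green lists with unpredictable contexts, there is no exponential saving. We leave open the cases of exponential-time embedders and of indexes built with $2^b$ or more hash calls, as well as practical constructions for short texts.

## References

[1] W. Qu et al. Provably robust multi-bit watermarking for AI-generated text. arXiv:2401.16820.

[2] J. Kirchenbauer et al. A watermark for large language models. ICML, 2023.

[3] P. Fernandez et al. Three bricks to consolidate watermarks for large language models. arXiv:2308.00113.

[4] L. Wang et al. Towards codable watermarking for injecting multi-bits information to LLMs. ICLR, 2024.

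[5] K. Yoo, W. Ahn, N. Kwak. Advancing beyond identification: Multi-bit watermark for large language models. NAACL, 2024.

[6] M. Christ, S. Gunn, O. Zamir. Undetectable watermarks for language models. COLT, 2024.

[7] M. Christ, S. Gunn. Pseudorandom error-correcting codes. CRYPTO, 2024.

[8] M. Christ, N. Golowich, S. Gunn, A. Moitra, D. Wichs. Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918.

[9] S. Garg, S. Gunn, M. Wang. Black-box crypto is useless for pseudorandom codes. arXiv:2506.01854.

[10] N. Döttling, A. Müller, M. S. Rajasree. Separating pseudorandom codes from local oracles. TCC, 2025.

[11] L. Wang, Y. Wang, Z. Yu, X. Zheng. Exact black-box thresholds for edit-resilient pseudorandom codes. arXiv:2612.45116.

[12] X. Li et al. Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003.

[13] A. Gilani et al. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.

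[14] J. Janas, P. Morawiecki, J. Pieprzyk. Look it up: Multi-bit LLM watermarking via codebook search. arXiv:2611.16890.

[15] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC, 1989.

[16] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

[17] R. Ahlswede, I. Csiszár. Common randomness in information theory and cryptography II: CR capacity. IEEE Trans. Inf. Theory, 1998.

[18] V. Guruswami, J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. CCC, 2016.

[19] F. Willems. Searching methods for biometric identification systems: Fundamental limits. ISIT, 2009.

[20] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.

[21] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

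[22] A. Wyner, J. Ziv. A theorem on the entropy of certain binary sequences and applications I. IEEE Trans. Inf. Theory, 1973.

[23] Z. Ziegler, Y. Deng, A. Rush. Neural linguistic steganography. EMNLP, 2019.

[24] O. Goldreich, S. Goldwasser, A. Nussboim. On the implementation of huge random objects. SIAM J. Comput., 2010.

[25] A. Hoover, S. Patel, G. Persiano, K. Yeo. Plinko: Single-server PIR with efficient updates via invertible PRFs. EUROCRYPT, 2025.

[26] R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1976.

## Appendix A. Proof of Theorem 4.1(a)

**Proof sketch.** We implement the address function, choose one sketch distribution that works against all attacks, and bound the probability of an edit ball. We then show that the true sketch is listed and count the candidates.

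We use three elementary facts.

**(F1)** A sample from $P_s$ is $\ell$-typical with probability $1-o(1)$. The chain of contexts mixes geometrically, so each block frequency has bias and variance $O(1/k)$.

**(F2)** A string of length at most $2T$ has at most $\binom{2T+k}{k}\le(e(2\ell+1))^k$ cuts.

**(F3)** If $x$ is $\ell$-typical and $d(x,y)\le pT$, then for some cut the joint type of $(x_j,y_j)$ is within $o(1)$ of the joint law given by $\mu_\ell$ and some $W\in\mathcal W_\ell$. The $o(1)$ is uniform in $x$ and $y$.

To see (F3), cut along an optimal alignment. A piece longer than $2\ell$ costs more than $\ell$, and its replacement costs at most $\ell$. So the mean cost is at most $p\ell$. The first marginal tends to $\mu_\ell$, and compactness gives the claim.

The next lemma applies the interval-sum technique of [24]. Invertible pseudorandom functions also appear in [25].

**Lemma A.1.** The hash can implement a function $F:\{0,1\}^b\to\{0,1\}^b$ whose entire table is within $2^{-T}$ of uniform. Evaluating $F$, counting the preimages of an address, and finding its $i$-th preimage each take polynomial time.

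*Proof.* Generate the addresses one bit at a time. For each prefix $v$, order the $n_v$ messages whose addresses begin with $v$. Their next address bits form a uniform string of length $n_v$.

Represent this string by a balanced binary tree whose nodes record the number of ones in their intervals. The root count is binomial, and each split is hypergeometric. Take the coins for a node from the hash of $v$ and the node's name.

One walk down this tree finds a given bit and the number of equal bits before it. So $b$ walks evaluate $F$. One walk also locates the $i$-th zero or one. To invert $a$, compute $n_v$ along the prefixes of $a$, and then use $b$ such walks in reverse order.

There are at most $2^{2b}$ draws, so it suffices to sample each within $2^{-t}$, where $t=T+2b$. Rejection sampling does this in polynomial time. Indeed, both laws are log-concave. If the standard deviation is $\varsigma$, a window of $O(t(\varsigma+1))$ points around the mode carries all but $2^{-2t}$ of the mass. A uniform proposal on that window is accepted with probability $\Omega(1/t)$. Stirling's series gives the acceptance probabilities to any polynomial number of bits. ∎

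**Lemma A.2.** There is a distribution $\sigma$ with dyadic probabilities such that
$$h_2+\max\{\ell R-h_1,0\}\le\ell(R-\Gamma_\ell(R))+\log(\ell R+1)+5.$$

*Proof.* Define
$$\Phi(\sigma,W)=\mathbb E_fH(f(X)|Y)+\max\{\ell R-\mathbb E_fH(f(X)),0\}.$$
This function is continuous, convex in $\sigma$, and concave in $W$. Both variables range over compact convex sets.

Fix $W$ and a variable $U$ with $U-X-Y$ and $I(U;X)\le\ell R$. Take $D$ from the strong functional representation, and generate $Y$ from $X$ independently of $D$. Each value of $D$ defines a function of $X$. Relabeling its range as a subset of $V^\ell$ gives a distribution $\sigma$.

Since $D$ is independent of $Y$, we have $I(U;Y|D)=I(U,D;Y)\ge I(U;Y)$. Therefore
$$\Phi(\sigma,W)=\max\{H(U|D),\ell R\}-I(U;Y|D)\le\ell R+\log(\ell R+1)+4-I(U;Y).$$
Optimizing over $U$ shows that $\max_W\min_\sigma\Phi\le\ell(R-\Gamma_\ell)+\log(\ell R+1)+4$. The minimax theorem gives one $\sigma$ that meets this bound for every $W$. By uniform continuity, we can round it to dyadic probabilities at a cost of at most 1. ∎

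**Lemma A.3.** There are constants $m$ and $R'>R$ such that, for all large $T$ and all $s$ and $y$,
$$P_s\{x: x\text{ is }m\text{-typical and }d(x,y)\le pT\}\le2^{-R'T}.$$

*Proof.* Use $k=T/m$ blocks. Fix a cut of $y$. There are polynomially many joint types. Each joint type allowed by (F3) is realized by at most $2^{k(H(\mu_m)-mC_m+o(1))}$ texts. By (1), each typical text has probability at most $2^{-k(H(\mu_m)-\kappa-o(1))}$. Summing over cuts gives the bound
$$2^{-T\left(C_m-\frac{\kappa+\log(e(2m+1))}{m}-o(1)\right)}.$$
Since $R<\limsup_m C_m$, a suitable $m$ exists. ∎

We now prove the four properties of the construction. Replace $F$ by a uniform function, which changes all probabilities by at most $2^{-T}$.

**Independence.** Given $f_1,\dots,f_k$, the points $u_K$ are independent uniform $L$-bit fractions. So the texts are independent, and each is within $|V|^T2^{-L}\le2^{-b-T}$ of its model distribution. Summing over messages and restoring $F$ gives $\Delta\le2^{1-T}$.

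**No false attribution.** Suppose the attacker does not hold the text of $K'$. Given the $f_j$, its output is independent of $u_{K'}$. By Lemma A.3, the pair $(K',s)$ passes the test in step 4 with probability at most $2^{-R'T}+2^{-b-T}$. A union bound over the $N$ messages and the constantly many contexts gives $o(1)$.

**Recovery.** Fix $K$, $s$ and an attack. Up to $o(1)$ in total variation, $X_K$ has law $P_s$ and the pair $(X_K,Y)$ is independent of the $f_j$. By (F1), we may assume that $x=X_K$ is both $\ell$-typical and $m$-typical.

Take the cut from (F3). By the law of large numbers, with probability $1-o(1)$ the type of $(x_j,y_j,f_j)$ is within $o(1)$ of the product of $\sigma$ with the type of $(x_j,y_j)$. The true sketch $z$ then satisfies $H(z_J|y_J,f_J)\le h_2+o(1)$, so step 1 lists it. By (1),
$$|I_s(z)|\le2^{\kappa k}\prod_j\mu_\ell(f_j^{-1}(z_j))=2^{-k(h_1-\kappa-o(1))},$$
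so step 2 tries the true context. Since $u_K\in I_s(z)$, step 3 lists $F(K)$.

The probability that any address has more than $T$ preimages is at most $N/T!=o(1)$. Thus $K$ is a candidate and passes the test. By the preceding paragraph, no other message passes, except with probability $o(1)$.

**Running time.** For each cut, step 1 lists at most $\mathrm{poly}(T)\,2^{k(h_2+1)}$ sketches. They can be generated one joint type at a time, with polynomial delay and space. Each pair $(z,s)$ yields at most $2+2^{b-k(h_1-\kappa-1)}$ addresses. By (F2) and Lemma A.2, the total time is at most
$$\mathrm{poly}(T)\cdot2^{T(R-\Gamma_\ell(R)+O(\log\ell/\ell))}.\tag{2}$$
Part (a) follows from the convergence of $\Gamma_\ell$, proved in Appendix B. ∎

## Appendix B. Proof of Theorem 4.1(b)

**Proof sketch.** Far fewer than $N$ hash bits cannot bias most of $N$ independent texts. So the extractor must query an input that the embedder used for this text and uses for very few messages. Such an input is a label of the text with nearly $b$ bits of entropy, and the extractor's queries are a list of guesses for it. We then bound the length of any such list.

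The first lemma holds for any distribution $P$ on a finite set and any channel $W$.

**Lemma B.1.** Suppose an algorithm with $M\ge1$ hash calls maps each $K$ to $X_K$, and $(X_K)_K$ is within $\Delta$ of $P^{\otimes N}$. Suppose an extractor with $Q$ calls recovers a uniform $K$ from $Y\sim W(\cdot|X_K)$ with probability at least $\alpha$. Let $0<\eta<1$ satisfy $\eta^2N\ge4M$, and let the setup make at most $\eta^2N/2$ calls.

Then there are a random pair $(X,A)$ and a deterministic map $B$ with the following properties. We have $X\sim P$. The sets $A$ and $B(y)$ contain at most $M$ and $Q$ hash inputs, respectively. For $Y$ drawn from $W(\cdot|X)$ with fresh randomness,
$$\max_z\Pr[z\in A]\le\tau:=\frac{4M\ln(M/\eta)}{\eta^2N},\qquad \Pr[A\cap B(Y)\ne\emptyset]\ge\alpha-\Delta-3\eta.$$

*Proof.* **Learning the frequent inputs.** Run the setup, followed by
$$t=\lfloor\eta^2N/(2M)\rfloor\ge\eta^2N/(4M)$$
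trial embeddings with independent uniform messages and coins. Let $\Lambda$ be the complete transcript. It contains at most $\eta^2N$ hash answers. Independently, run the real embedding on a uniform $K$, and let $A_0$ be its set of queries.

Put $a_z=\Pr[z\in A_0\mid\mathcal O]$, and call $z$ *frequent* if $a_z>\tau$. Since $\sum_za_z\le M$, the probability that $A_0$ contains a frequent input not queried in $\Lambda$ is at most
$$\mathbb E\sum_{z:\,a_z>\tau}a_z(1-a_z)^t\le Me^{-\tau t}\le\eta.\tag{3}$$

**The transcript barely biases the text.** Couple $(X_K)_K$ with $(X_K^*)_K\sim P^{\otimes N}$ so that they agree with probability at least $1-\Delta$. Do this independently of the trial messages and coins. Because the $X^*_K$ are independent,
$$\sum_K I(X_K^*;\Lambda)\le I((X_K^*)_K;\Lambda)\le\eta^2N.$$

Let $\mathcal O'$ agree with $\mathcal O$ on the inputs queried in $\Lambda$ and be freshly random elsewhere. Let $\Omega$ consist of $\Lambda$, $\mathcal O'$ and the extractor's coins. By Pinsker's and Jensen's inequalities, $(K,X_K,\Omega)$ is within $\Delta+\eta$ of the product law $\mathrm{Unif}\otimes P\otimes\mathrm{Law}(\Omega)$.

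Retain each outcome of this triple with probability $\min\{1,\text{product mass}/\text{actual mass}\}$. The event $\mathcal G$ that the outcome is retained satisfies
$$\Pr[\mathcal G]\ge1-\Delta-\eta,\qquad\Pr[\mathcal G,\,K=i,\,X_K=x\mid\Omega]\le P(x)/N.\tag{4}$$

**The extractor must hit a rare input.** Let $B(y)$ be the extractor's set of queries on $y$ when it uses $\mathcal O'$. This map is determined by $\Omega$. By (4), the probability that $\mathcal G$ holds and this run on $Y$ outputs $K$ is at most $1/N\le\eta$.

Let $\mathcal O''$ equal $\mathcal O$ on $A_0$ and equal $\mathcal O'$ elsewhere. Given $\Lambda$ and the transcript of the real embedding, both $\mathcal O$ and $\mathcal O''$ agree with all recorded answers and are uniform on the other inputs. So the extractor succeeds with $\mathcal O''$ with probability at least $\alpha$.

The runs with $\mathcal O'$ and $\mathcal O''$ coincide unless $B(Y)$ contains an input of $A_0$ not queried in $\Lambda$. This holds for adaptive extractors, because the two runs agree up to the first such query.

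Let $A$ consist of the non-frequent inputs of $A_0$ when $\mathcal G$ holds, and be empty otherwise. Combining these bounds with (3) gives
$$\Pr[A\cap B(Y)\ne\emptyset]\ge\alpha-\Delta-3\eta.$$
Fix a value of $\Omega$ for which this inequality holds conditionally. The real message and coins are independent of $(\mathcal O,\Omega)$, so $\Pr[z\in A\mid\Omega]\le\tau$ for every $z$.

Finally, set $X=X_K$ on $\mathcal G$. By (4), we can draw $X$ outside $\mathcal G$ so that its total law is exactly $P$. ∎

The second lemma is a strong converse for guessing a label with a list. Its proof uses the blowing-up method [26].

**Lemma B.2.** Fix $\ell$ and a channel $W$ from $V^\ell$ to $\mathcal Y_\ell$. Let $X\sim P_s$, and obtain $Y=(Y_1,\dots,Y_k)$ by applying $W$ to the blocks independently, with randomness independent of $(X,A)$. Suppose that $|A|\le M=2^{o(T)}$, that $|B(y)|\le Q$, and that $\Pr[z\in A]\le2^{-b+o(T)}$ uniformly in $z$. If $\Pr[A\cap B(Y)\ne\emptyset]\ge\beta$ for a constant $\beta>0$, then
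$$\log Q\ge TR-k\,\mathrm{IB}_W(\ell R)-\kappa k-o(T).$$

*Proof.* **Choosing one label.** Pad $A$ to $M$ entries with blanks, and let $Z$ be a uniform entry. Put $\gamma=\beta/(4M)$. By (F1), for large $T$,
$$\Pr[X\text{ is }\ell\text{-typical and }Z\in B(Y)]\ge2\gamma.$$
Call $(x,z)$ *good* if $x$ is typical and $\Pr[z\in B(Y)\mid X=x]\ge\gamma$. Then $(X,Z)$ is good with probability at least $\gamma$.

From now on, condition on this event. The channel from $X$ to $Y$ is unchanged, and probabilities grow by at most $1/\gamma=2^{o(T)}$. In particular,
$$H(Z)\ge TR-o(T).\tag{5}$$

**The list bounds the uncertainty.** Fix a good pair $(x,z)$. Let $Y'$ be a sequence with $z\in B(Y')$ that differs from $Y$ in the fewest blocks. The number of differing blocks is a 1-Lipschitz function of $k$ independent variables, and it is zero with probability at least $\gamma$. By McDiarmid's inequality, its mean is at most $\sqrt{(k/2)\ln(1/\gamma)}=o(k)$.

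Fano's inequality, applied to each block, now gives $H(Y'|Y)=o(T)$. Since $Z\in B(Y')$,
$$H(Z|Y)\le H(Y'|Y)+H(Z|Y')\le\log Q+o(T).\tag{6}$$

**Reducing to one block.** Let $J$ be an independent uniform index, and put $U=(J,Z,X_{<J})$. Then $U-X_J-Y_J$ is a Markov chain with channel $W$. Because the channel is memoryless,
$$I(Z;Y)\le kH(Y_J)-\sum_jH(Y_j|Z,X_{<j})=kI(U;Y_J).\tag{7}$$
By (1), and because cross-entropy is at least entropy, $H(X)\ge kH(X_J)-\kappa k-\log(1/\gamma)$. Therefore
$$kI(U;X_J)=kH(X_J)-H(X|Z)\le H(Z)+\kappa k+o(T).\tag{8}$$

Let $\lambda\in[0,1]$ be the slope of a supporting line of $\mathrm{IB}_W$ at $\ell R$. For an input law $\nu$ on one block, define
$$\phi(\nu)=\sup_U\,[I(U;Y)-\lambda I(U;X)].$$
Then $\phi(\mu_\ell)\le\mathrm{IB}_W(\ell R)-\lambda\ell R$.

The function $\phi$ equals the continuous function $H(\nu W)-\lambda H(\nu)$ minus its lower convex envelope. It is therefore upper semicontinuous. The law of $X_J$ tends to $\mu_\ell$, since $X$ is always typical. So (7) and (8) give
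$$I(Z;Y)\le\lambda H(Z)+k\,\mathrm{IB}_W(\ell R)-\lambda TR+\kappa k+o(T).$$
Subtracting this from $H(Z)$ yields
$$H(Z|Y)\ge(1-\lambda)H(Z)+\lambda TR-k\,\mathrm{IB}_W(\ell R)-\kappa k-o(T).$$
The lemma follows from (5) and (6). ∎

**Completing the proof.** Fix a prompt, a block length $\ell$, and a small $\xi>0$. Choose $W_0\in\mathcal W_\ell$ with $\mathrm{IB}_{W_0}(\ell R)\le\ell(\Gamma_\ell+\xi)$. Let $W$ leave a block unchanged with probability $\xi$ and apply $W_0$ otherwise. By convexity,
$$\mathrm{IB}_W(\ell R)\le\ell(\Gamma_\ell+\xi+\xi R).$$

The attack applies $W$ to every block and concatenates the results. If the total cost exceeds $pT$, it returns the original text. This attack is always within budget. On typical input the expected cost is at most $(1-\xi)pT+o(T)$, so under $P_s$ the fallback has probability $o(1)$.

Suppose that $\alpha-\Delta\ge5\eta$ along a subsequence, for a constant $\eta>0$. Apply Lemma B.1 to this attack. The resulting $X$ has law $P_s$, so we may remove the fallback and keep intersection probability at least $\eta$. Also $\tau=2^{-b+o(T)}$. Applying Lemma B.2 and letting $\xi\to0$ gives, along the subsequence,
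$$\liminf\frac{\log Q}{T}\ge R-\Gamma_\ell(R)-\frac{\kappa}{\ell}.\tag{9}$$

Now apply (9) with block length $\ell'$ to our construction with block length $\ell$. By (2),
$$\Gamma_\ell(R)\le\Gamma_{\ell'}(R)+\kappa/\ell'+O(\log\ell/\ell)$$
for all $\ell,\ell'\ge2$. Thus $\Gamma_\ell(R)$ converges, with error $O(\log\ell/\ell)$. Letting $\ell$ grow in (2) and (9) proves both parts of Theorem 4.1. ∎

**Rates above capacity.** Let $R>C$, and choose $\ell$ with $C_\ell<R$. Use the same attack, with $W_0$ attaining $C_\ell$. If $\Delta\to0$, the law of $X_J$ tends to $\mu_\ell$ and the fallback has probability $o(1)$. If also $\alpha\to1$, Fano's inequality for the memoryless attack gives
$$(1-o(1))b\le I(K;Y|\mathcal O)\le I(X;Y)\le kI(X_J;Y_J)\le T(C_\ell+\xi\log|V|+o(1)).$$
This is false for small $\xi$.

## Appendix C. Proof of Theorem 4.2

**Proof sketch.** We apply Lemma B.1 with the table as the source and the sampler as the channel. Texts drawn from one table share few contexts, so they behave almost independently. It follows that no table can make a rare query of the extractor likely.

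*Proof.* Computing a whole table takes $M=2^{o(T)}$ calls. For any fixed $\eta>0$, Lemma B.1 gives a uniform table $G$, a set $A$, and a list map $B$, with $\tau=2^{-b+o(T)}$. It suffices to show that $\Pr[A\cap B(Y)\ne\emptyset]=o(1)$, where $Y$ is sampled using $G$.

Fix $0<\xi<\min\{1/2,\varepsilon R/4\}$. Consider a smoothed sampler that, at each step, outputs a uniform token with probability $\xi$ and otherwise follows the sampling rule. Let $\bar P$ be its output law under a uniform table.

**Several texts from one table.** Let $Y^{(1)},\dots,Y^{(n)}$ be sampled independently from $G$ by the original rule. We claim that there is a constant $c_1\in(0,\xi]$ such that, for every fixed $n$, all large $T$, every $j\le n$, and every set $D$ of texts,
$$\Pr[Y^{(j)}\in D\mid Y^{(1)},\dots,Y^{(j-1)}]\le2^{3\xi T}\bar P(D)+2^{-c_1T}.\tag{10}$$
For $j=1$ the last term can be omitted.

Let $\mathcal S$ be the set of contexts used by the earlier texts, so $|\mathcal S|\le nT$. Their likelihood depends only on the entries in $\mathcal S$. Hence the other entries remain independent and uniform after conditioning.

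Put $r=\xi T/\log(|V|/\xi)$. Suppose $y$ has at most $r$ positions whose context lies in $\mathcal S$. Let $\pi_i$ be the probability of its $i$-th token given the preceding tokens and the table. Its conditional probability is at most $\mathbb E\prod_i\pi_i$, where the product runs over the other positions and the table is uniform. Meanwhile, $\bar P(y)$ is at least $(1-\xi)^T(\xi/|V|)^r$ times the same expectation. The ratio is therefore at most
$$(1-\xi)^{-T}(|V|/\xi)^r\le2^{3\xi T}.$$

Now suppose that more than $r$ positions have their context in $\mathcal S$. Then there are $r'=\lfloor r/w\rfloor-1$ such contexts occupying disjoint windows inside the generated text. By condition 2 and a union bound over their positions, this event has probability at most
$$\left(T\cdot nT\cdot T^{-3}|V|^{-cw}\right)^{r'}\le|V|^{-cwr'}$$
for every table, once $T\ge n$. Condition 1 gives $r/w\to\infty$. So for large $T$,
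$$wr'\log|V|\ge\frac r2\log|V|\ge\frac{\xi T}{2+2\log(1/\xi)}.$$
This proves (10), with $c_1$ independent of $n$.

**Popular inputs.** Let $D_z=\{y:z\in B(y)\}$, so that $\sum_z\bar P(D_z)\le Q$. Call $z$ *popular* if $\bar P(D_z)>2^{-4\xi T}$. There are at most $Q2^{4\xi T}$ popular inputs. The probability that $A$ contains one is at most $\tau Q2^{4\xi T}=o(1)$.

**Unpopular inputs.** Put $g_z(G)=\Pr[Y\in D_z\mid G]$. Its $n$-th moment is the probability that all $n$ texts lie in $D_z$. By (10),
$$\sum_{z\text{ unpopular}}\mathbb E\,g_z(G)^n\le2^{3\xi T}Q\left(2\cdot2^{-c_1T}\right)^{n-1}.$$
Since $Q\le2^{RT}$, the right side is at most $2^{-c_1nT/2}$ for a large constant $n$ and all large $T$. Jensen's inequality gives
$$\mathbb E\max_{z\text{ unpopular}}g_z(G)\le2^{-c_1T/2}.$$
Given $G$, the set $A$ is independent of $Y$. So $A\cap B(Y)$ contains an unpopular input with probability at most $M2^{-c_1T/2}=o(1)$.

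Lemma B.1 now bounds the recovery probability by $\Delta+3\eta+o(1)$. Since $\eta$ was arbitrary, the theorem follows. ∎
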